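Claude

*Autonomous unpublished manuscript*

Research Article

# A Polynomial Algorithm for Exact KKT Points of Assignment-Type Multiplicative Programs (Chore Market Equilibria) with a Fixed Number of Coefficient Values

**Abstract.** We study the multiplicative program in which $m$ divisible items are assigned to $p$ linear factors with positive coefficients and positive exponents. Its Karush–Kuhn–Tucker (KKT) points with positive factors are the competitive equilibria of a Fisher market with chores. Computing one exactly was recently shown to be CLS-complete. We prove that, if the coefficients take at most $k$ distinct values, such a point can be computed exactly in time $p^{O(k)}L^{O(1)}$, where $L$ is the input length. The values, supplies, and exponents are arbitrary positive rationals written in binary, and neither $p$ nor $m$ is bounded. The algorithm approximates the coefficients on successively finer geometric grids. On each grid, minimum cut computations find an equilibrium with a margin large enough to survive all later refinements. The number of cuts is bounded independently of the exponents.

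## 1. Introduction

We are concerned with the following multiplicative program:

$$
(\mathrm{AMP})\quad
\begin{cases}
\min\ \displaystyle\prod_{i=1}^{p}t_i(x)^{\gamma_i},\qquad t_i(x)=\sum_{j=1}^{m}c_{ij}x_{ij},\\[2mm]
\text{s.t. } x\in X=\Big\{x\ge 0:\ \displaystyle\sum_{i=1}^p x_{ij}=b_j,\ j=1,\dots,m\Big\},
\end{cases}
$$

where $p\ge2$ and all $c_{ij}$, $b_j$, $\gamma_i$ are positive rationals. A point $x\in X$ is a *positive KKT point* if every $t_i(x)$ is positive and

$$
x_{ij}>0\ \Longrightarrow\ \frac{\gamma_ic_{ij}}{t_i(x)}=\min_{l}\frac{\gamma_lc_{lj}}{t_l(x)}. \tag{1}
$$

The global minimum of (AMP) is zero and is of no interest. The positive KKT points are the ones needed in applications. Regard $i$ as an agent who must earn $\gamma_i$, and $c_{ij}$ as her disutility for a unit of chore $j$. The positive KKT points are then exactly the competitive allocations [3, 10], which give a fair and efficient division of shifts, teaching loads, or reviewing work. Positive exponents are the difficult case. With exponents of both signs, (1) has no solution with positive factors, and with negative exponents the problem is the convex Eisenberg–Gale program.

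Zhou et al. [1] studied products of real powers of affine functions over a polytope. They searched the $p$-dimensional image space and sought a running time that depends only logarithmically on the tolerance and the exponents. Their estimate counts the bisections along one branch of the search tree. Such a bound cannot hold for the whole global search unless P = NP, since two factors already give an NP-hard problem [2]. It is therefore natural to ask when this running time is possible for KKT points, with $p$ unrestricted. Even here a hypothesis is needed: Kroer et al. [4] and Liu et al. [5] proved that finding a positive KKT point of (AMP) is CLS-complete.

The known polynomial algorithms for (AMP) fall into two groups. Approximation methods include the exterior point method of Boodaghians et al. [8], the combinatorial method of Chaudhury et al. [9], and the Frank–Wolfe method of Chaudhury et al. [10]. Their bounds grow polynomially with the inverse tolerance. Exact methods are known for special instances. Brânzei and Sandomirskiy [6] and Garg and McGlaughlin [7] treated a fixed number of agents or items. Kroer et al. [4] treated coefficient matrices of rank two. For equal exponents, Garg et al. [11] treated two coefficient values. The closest result to ours is that of [9], which solves equal-exponent instances whose coefficients are all powers of one number $1+\alpha$, in time $\tilde O(p^2m^2/\alpha^2)$. None of these exact results covers general matrices with entries in $\{1,2,3\}$, or disutilities reported on a five-point scale.

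In this paper, we settle every fixed number of values. The results improve on the earlier ones in three respects.

1. If the $c_{ij}$ take at most $k$ distinct values, an exact positive KKT point is found in time $p^{O(k)}L^{O(1)}$, where $L$ is the input length (Theorem 4).
2. The $k$ values belong to the input. They need no arithmetic relation and may be exponentially close to each other.
3. The exponents and supplies are arbitrary positive rationals. They affect only the length of the numbers, and not our bound on the number of iterations.

By [4, 5], a running time polynomial in both $k$ and $L$ would make every problem in CLS polynomially solvable.

We use several known ideas. The repeated Diophantine approximation follows Frank and Tardos [12]. The lattice arguments go back to Topkis [13], and the use of upward moves followed by downward moves is familiar from discrete convex minimization [14]. Our potential is a normalized form of the dual objective in [10]. The new step is to show that this nonconvex problem has, on a geometric grid, an efficiently computable equilibrium with a definite margin, and that the margin confines the search on every finer grid.

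Section 2 gives an equivalent problem and its grid version. Section 3 presents the algorithm and proves its correctness and complexity. Section 4 contains consequences and an example, and Section 5 concludes.

## 2. Equivalent Problem and Its Grid Approximation

Scale and reorder the exponents so that $\sum_i\gamma_i=1$ and $\gamma_1\ge1/p$. Put $I=\{2,\dots,p\}$ and $\gamma(S)=\sum_{i\in S}\gamma_i$. Then

$$
\gamma(S)\le 1-1/p\qquad\text{for all } S\subseteq I. \tag{2}
$$

A *weighted graph* $(E,w)$ consists of a bipartite graph $E$ between factors and items, in which every item has a neighbor, and of item weights $w_j>0$. Write $W=\sum_jw_j$. For a set $S$ of factors, let $w^-(S)$ be the weight of the items having all their neighbors in $S$, and let $w^+(S)$ be the weight of those having some neighbor in $S$. For $\eta\ge0$, we call $(E,w)$ *$\eta$-balanced* if

$$
w^-(S)\le e^{-\eta}\gamma(S)W,\qquad w^+(S)\ge e^{\eta}\gamma(S)W\qquad\text{for all }S\subseteq I. \tag{3}
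$$

We work with a vector $\beta>0$ that stands for the gradient of the image space objective $\sum_i\gamma_i\ln t_i$, up to scale. Define

$$
q_j(\beta)=\min_i\beta_ic_{ij},\qquad E(\beta)=\{(i,j):\beta_ic_{ij}=q_j(\beta)\},\qquad w_j(\beta)=b_jq_j(\beta).
$$

This leads to the following problem:

$$
(\mathrm{P1})\qquad\text{find }\beta>0\text{ such that }(E(\beta),w(\beta))\text{ is }0\text{-balanced}.
$$

**Lemma 1.** *Every positive KKT point gives a solution of (P1). From a rational solution of (P1), one maximum flow computation gives a rational positive KKT point.*

*Proof.* Let $x$ satisfy (1), and put $\beta_i=\gamma_i/t_i(x)$. The flow $q_jx_{ij}$ is supported on $E(\beta)$. Its sum is $w_j$ at item $j$ and $\gamma_i$ at factor $i$. This implies (3) with $\eta=0$.

Conversely, let $\beta$ solve (P1). If $1\in S$, the complement $\bar S$ lies in $I$, so $w^-(S)=W-w^+(\bar S)\le\gamma(S)W$. Thus $w^-(S)\le\gamma(S)W$ for every set of factors. By the max-flow min-cut theorem, there is $f\ge0$ on $E(\beta)$ with $\sum_if_{ij}=w_j$ and $\sum_jf_{ij}=\gamma_iW$. Put $x_{ij}=f_{ij}/q_j$. Then $x\in X$ and $\beta_it_i(x)=\gamma_iW>0$, which gives (1). □

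Next we introduce the grid problem. Its data are a weighted graph $(E,w)$, integers $a_{ij}$ with $|a_{ij}|\le A$ for an integer $A\ge1$, and a rational $\rho=e^h\in(1,2]$. On the lattice $\mathcal Z=\{z\in\mathbb Z^p:z_1=0\}$, define

$$
\mu_j(z)=\min_{i:(i,j)\in E}(z_i+a_{ij}),\qquad Q(z)=\sum_jw_j\rho^{\mu_j(z)},\qquad \Phi(z)=\ln Q(z)-h\gamma^Tz.
$$

Let $E_z\subseteq E$ consist of the pairs attaining these minima, and let $w_z$ be the vector of weights $w_j\rho^{\mu_j(z)}$. The symbols $w_z^\pm(S)$ refer to $(E_z,w_z)$. Put

$$
\kappa=1+\frac{1-\rho^{-1}}{32p},\qquad \eta=\ln\kappa,\qquad\text{so that}\qquad \frac{h}{128p}\le\eta\le\frac{h}{32p}. \tag{4}
$$

The grid problem asks for balance with a positive margin:

$$
(\mathrm{P2})\qquad\text{find }z\in\mathcal Z\text{ such that }(E_z,w_z)\text{ is }\eta\text{-balanced}.
$$

Below, $\mathbf 1_S$ is the indicator vector of $S$, and $\vee,\wedge$ are the coordinatewise maximum and minimum. A function $F$ is *supermodular* if $F(y\vee z)+F(y\wedge z)\ge F(y)+F(z)$.

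**Theorem 1.** *The following statements hold.*

*(i) The functions $\mu_j$ and $Q$ are supermodular.*

*(ii) For $z\in\mathcal Z$ and $S\subseteq I$,*

$$
Q(z+\mathbf 1_S)-Q(z)=(\rho-1)w_z^-(S),\qquad Q(z)-Q(z-\mathbf 1_S)=(1-\rho^{-1})w_z^+(S).
$$

*(iii) Let $S\subseteq I$. Suppose that $z'=z+\mathbf 1_S$ and $w_z^-(S)\ge\kappa^{-3}\gamma(S)Q(z)$, or that $z'=z-\mathbf 1_S$ and $w_z^+(S)\le\kappa^{3}\gamma(S)Q(z)$. Then*

$$
\Phi(z')-\Phi(z)\ge\frac\eta2\,\big|\ln Q(z')-\ln Q(z)\big|.
$$

*Proof.* (i) The value $\mu_j(y\wedge z)$ is the smaller of $\mu_j(y)$ and $\mu_j(z)$, and $\mu_j(y\vee z)$ is at least the larger. Hence every nondecreasing function of $\mu_j$ is supermodular.

(ii) All $z_i+a_{ij}$ are integers. Adding $\mathbf 1_S$ raises $\mu_j$ by one if all $E_z$-neighbors of $j$ lie in $S$, and otherwise leaves it unchanged. Subtracting $\mathbf 1_S$ lowers $\mu_j$ by one if some $E_z$-neighbor lies in $S$, and otherwise leaves it unchanged.

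(iii) For $u\in[0,1]$, let $\psi_u(s)=\ln(1-u+ue^s)$. We have $\psi_u(0)=0$, $\psi_u'(0)=u$, and $\psi_u''(s)\ge u(1-u)e^{-|s|}$. Therefore

$$
\psi_u(s)\ge us+\tfrac14u(1-u)s^2\qquad\text{for }|s|\le\ln2. \tag{5}
$$

Write $\sigma=\gamma(S)$ and $\Delta=\ln Q(z')-\ln Q(z)$.

In the first case, put $u=\kappa^{-3}\sigma$, which is at most $1-1/p$ by (2). From (ii), (5), and (4),

$$
\Delta\ge\psi_u(h)\ge hu\Big(1+\frac h{4p}\Big)\ge h\sigma e^{-3\eta}(1+8\eta)\ge h\sigma e^{\eta}.
$$

The gain in $\Phi$ is $\Delta-h\sigma\ge(1-e^{-\eta})\Delta\ge\eta\Delta/2$.

In the second case, put $u=\kappa^3\sigma\le(1+6\eta)(1-1/p)\le1-1/(2p)$. Then

$$
|\Delta|\le-\psi_u(-h)\le hu\Big(1-\frac h{8p}\Big)\le h\sigma e^{3\eta}(1-4\eta)\le h\sigma e^{-\eta}.
$$

The gain is $h\sigma-|\Delta|\ge(e^\eta-1)|\Delta|\ge\eta|\Delta|$. □

**Remark.** By (iii), a full grid step improves $\Phi$ even when a balance inequality already holds, provided that it holds only narrowly. This is why a margin can be demanded in (P2).

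## 3. Algorithm, Correctness, and Its Complexity

### 3.1. Balancing Method

The following procedure solves (P2) from a suitable starting point $z$.

- **B1.** Begin a new *phase* by setting $Q^\circ=Q(z)$.
- **B2.** Find an inclusion-minimal maximizer $S\subseteq I$ of $w_z^-(S)-\kappa^{-2}\gamma(S)Q^\circ$. If $S=\emptyset$, go to B3. Otherwise replace $z$ by $z+\mathbf 1_S$. Then go to B1 if $Q(z)>\kappa Q^\circ$, and repeat B2 if not.
- **B3.** Find an inclusion-minimal maximizer $S\subseteq I$ of $\kappa^{2}\gamma(S)Q^\circ-w_z^+(S)$. If $S=\emptyset$, return $z$. Otherwise replace $z$ by $z-\mathbf 1_S$. Then go to B1 if $Q(z)<Q^\circ/\kappa$, and repeat B3 if not.

Both maximizations are maximum closure problems on $E_z$. In B2, choosing an item forces the choice of all its neighbors. In B3, choosing a factor forces the choice of all its neighbors. Each minimal maximizer is therefore found by one minimum cut computation [15].

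The potential $\Phi$ cannot bound the number of moves, because a factor with a tiny exponent hardly changes it. We use $\Phi$ to count phases, and monotonicity to count the moves within a phase.

Fix a phase and define the supermodular functions

$$
F^\uparrow(z)=Q(z)-(\rho-1)\kappa^{-2}Q^\circ\gamma^Tz,\qquad F^\downarrow(z)=Q(z)-(1-\rho^{-1})\kappa^{2}Q^\circ\gamma^Tz.
$$

By Theorem 1(ii), step B2 maximizes $F^\uparrow(z+\mathbf 1_S)$ and step B3 maximizes $F^\downarrow(z-\mathbf 1_S)$. Call $z$ *up-stable* if $S=\emptyset$ is a maximizer in B2, and *down-stable* if it is one in B3.

**Lemma 2.** *Within a phase, the following statements hold.*

*(i) If $z\le z^+$ and $z^+$ is up-stable, every move preserves $z\le z^+$. If $z\ge z^-$ and $z^-$ is down-stable, every move preserves $z\ge z^-$.*

*(ii) A move in B3 preserves up-stability.*

*Proof.* (i) For the first claim, only a move $z'=z+\mathbf 1_S$ needs checking. Let $U=\{i\in S:z_i=z_i^+\}$. Then $z'\vee z^+=z^++\mathbf 1_U$ and $z'\wedge z^+=z+\mathbf 1_{S\setminus U}$. Hence

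$$
F^\uparrow(z+\mathbf 1_{S\setminus U})\ge F^\uparrow(z')+F^\uparrow(z^+)-F^\uparrow(z^++\mathbf 1_U)\ge F^\uparrow(z').
$$

Minimality of $S$ gives $U=\emptyset$. The second claim follows in the same way, with $F^\downarrow$ and the order reversed.

(ii) Let $z$ be up-stable, let $z'=z-\mathbf 1_S$ be the move, and let $U\subseteq I$. Put $y=z'+\mathbf 1_{U\cap S}$. Since $S$ is a maximizer in B3, we have $F^\downarrow(y)\le F^\downarrow(z')$. Since $\rho\ge\kappa^4$, the function $F^\uparrow-F^\downarrow$ is nonincreasing. As $y\ge z'$, it follows that $F^\uparrow(y)\le F^\uparrow(z')$.

Moreover, $(z'+\mathbf 1_U)\wedge z=y$ and $(z'+\mathbf 1_U)\vee z=z+\mathbf 1_{U\setminus S}$. Thus

$$
F^\uparrow(z'+\mathbf 1_U)-F^\uparrow(y)\le F^\uparrow(z+\mathbf 1_{U\setminus S})-F^\uparrow(z)\le0.
$$

Together, these inequalities give $F^\uparrow(z'+\mathbf 1_U)\le F^\uparrow(z')$. □

To specify the starting point, define a box and a family of linearized objectives:

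$$
\mathcal B=\{z\in\mathcal Z:\|z\|_\infty\le2pA\},\qquad M_\tau(z)=\sum_j\frac{w_j}{W}\mu_j(z)-\tau\gamma^Tz.
$$

A maximizer of $M_1$ over $\mathcal B$ is found by linear programming, since the constraints $\mu_j-z_i\le a_{ij}$ and the bounds on $z$ form a totally unimodular system.

**Theorem 2.** *In each of the following cases, the procedure returns a solution $z\in\mathcal B$ of (P2).*

*(i) The graph $E$ is complete and the starting point is $0$. The number of moves is $O(p^4A^2/h)$.*

*(ii) The pair $(E,w)$ is $\zeta$-balanced with $\zeta\ge8pAh$, and the starting point $z^0$ maximizes $M_1$ over $\mathcal B$. The number of moves is $O(p^6A^3)$, however small $h$ is.*

*Proof.* Whenever B2 or B3 is entered, $Q^\circ/\kappa\le Q(z)\le\kappa Q^\circ$. We draw three conclusions that hold in both cases.

First, a returned point is down-stable, and it is up-stable by Lemma 2(ii). Hence, for $S\subseteq I$,

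$$
w_z^-(S)\le\kappa^{-2}\gamma(S)Q^\circ\le\kappa^{-1}\gamma(S)Q(z),\qquad w_z^+(S)\ge\kappa^{2}\gamma(S)Q^\circ\ge\kappa\gamma(S)Q(z).
$$

So it solves (P2).

Second, Theorem 1(iii) applies to every move, so $\Phi$ never decreases. A phase that returns to B1 changes $\ln Q$ by more than $\eta$. It therefore raises $\Phi$ by at least $\eta^2/2$.

Third, a phase consists of an increasing run followed by a decreasing run. If its iterates lie in $\mathcal B$, it has at most $8p^2A$ moves.

It remains to confine the iterates to $\mathcal B$ and to bound the total gain in $\Phi$.

(i) Let $z_i^+=2A$ for $i\in I$. In $E_{z^+}$, every item is adjacent to factor 1, so $z^+$ is up-stable in every phase. By Lemma 2(i), all iterates satisfy $z\le z^+$.

Write $z_{\min}=\min_iz_i\le0$. Since $E$ is complete, $\mu_j(z)\le z_{\min}+A$. Consequently,

$$
\Phi(z)\le\ln W+hA-h\sum_i\gamma_i(z_i-z_{\min})\le\ln W+hA+\frac{hz_{\min}}p.
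$$

Every iterate also satisfies $\Phi(z)\ge\Phi(0)\ge\ln W-hA$. Thus $z_{\min}\ge-2pA$, and the total gain is at most $2hA$. The number of phases is at most $1+4hA/\eta^2=O(p^2A/h)$.

(ii) We first show that, for $\tau\in[e^{-\zeta},e^{\zeta}]$, the maximum of $M_\tau$ over all of $\mathcal Z$ is attained in $\mathcal B$.

Suppose that some $z_i>2pA$. Two consecutive values among the sorted nonnegative coordinates then differ by at least $2A+1$. Let $U\subseteq I$ consist of the indices above this gap. Subtracting $\mathbf 1_U$ lowers $\mu_j$ exactly for the items whose $E$-neighbors all lie in $U$. It changes $M_\tau$ by $\tau\gamma(U)-w^-(U)/W\ge0$.

If some $z_i<-2pA$, take instead the set $U\subseteq I$ below such a gap among the nonpositive coordinates. Adding $\mathbf 1_U$ changes $M_\tau$ by $w^+(U)/W-\tau\gamma(U)\ge0$. Both operations decrease $\|z\|_1$, so repeating them leads into $\mathcal B$. In particular, $z^0$ maximizes $M_1$ over $\mathcal Z$.

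Now let $y\in\mathcal B$ maximize $M_\tau$ for $\tau=e^{-\zeta}$. Supermodularity and $\tau\le1$ give

$$
M_\tau(y\vee z^0)-M_\tau(y)\ge M_1(z^0)-M_1(y\wedge z^0)\ge0.
$$

So $z^+=y\vee z^0\in\mathcal B$ also maximizes $M_{e^{-\zeta}}$. Taking a meet instead gives a maximizer $z^-\in\mathcal B$ of $M_{e^{\zeta}}$ with $z^-\le z^0$.

Put $\omega=3pAh$. On $\mathcal B$ we have $|h\mu_j(z)|\le\omega$, and our assumption gives $2\omega+2\eta\le\zeta$. Consider a phase that starts in $[z^-,z^+]$. Then $e^{-\omega}W\le Q^\circ\le e^{\omega}W$. Comparing $z^+$ with $z^++\mathbf 1_S$ in $M_{e^{-\zeta}}$, and $z^-$ with $z^--\mathbf 1_S$ in $M_{e^{\zeta}}$, we obtain

$$
\begin{aligned}
w^-_{z^+}(S)&\le e^{\omega-\zeta}\gamma(S)W\le\kappa^{-2}\gamma(S)Q^\circ,\\
w^+_{z^-}(S)&\ge e^{\zeta-\omega}\gamma(S)W\ge\kappa^{2}\gamma(S)Q^\circ.
\end{aligned}
$$

Thus $z^+$ is up-stable and $z^-$ is down-stable. By Lemma 2(i) and induction on the phases, all iterates lie in $[z^-,z^+]\subseteq\mathcal B$.

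Finally, every random variable $\xi$ with $|\xi|\le\omega$ satisfies $0\le\ln\mathbb Ee^\xi-\mathbb E\xi\le\omega^2/2$, by Jensen's inequality and Hoeffding's lemma. Let $\xi=h\mu_j(z)$ with probability $w_j/W$. For $z\in\mathcal B$, this gives

$$
\Phi(z)-\Phi(z^0)\le h\big(M_1(z)-M_1(z^0)\big)+\omega^2/2\le\omega^2/2.
$$

The number of phases is at most $1+\omega^2/\eta^2=O(p^4A^2)$. □

### 3.2. Statement of the Algorithm

We treat a somewhat larger class than instances with $k$ values. Assume that positive rationals $v_1,\dots,v_k$, an integer $d\ge1$, and integers $n_{ijs}$ are given with

$$
c_{ij}=\prod_{s=1}^kv_s^{\,n_{ijs}},\qquad \sum_{s=1}^k|n_{ijs}|\le d. \tag{6}
$$

An instance with $k$ distinct coefficients has this form with $d=1$.

Ordinary rounding to a grid makes an error comparable to the grid step, which would destroy the margin. We therefore choose the step so that the error is much smaller.

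**Lemma 3.** *Let $K\ge4$ and $B\ge1$ be integers, let $H\in(0,1/2]$ be rational, and let $u_1,\dots,u_k$ be positive rationals with $|\ln u_s|\le BH$. In time polynomial in $K^k$ and the input length, one can find a rational $\rho=e^h$ with $O(\log(BK^k/H))$ bits and integers $g_s$ such that*

$$
\frac{H}{2K^k}\le h\le H,\qquad |g_s|\le BK^k,\qquad |\ln u_s-hg_s|\le\frac{4h}K.
$$

*Proof.* Compute rationals $\alpha_s\in[-B,B]$ within $K^{-k-1}$ of $(\ln u_s)/H$. By Dirichlet's approximation theorem, there are integers $1\le N\le K^k$ and $g_s$ with $|N\alpha_s-g_s|\le1/K$ for all $s$. We find them by trying every $N$. They satisfy $|g_s|\le BN$. With $h_0=H/N$, we have $|\ln u_s-h_0g_s|\le2h_0/K$.

Choose a dyadic rational $\rho=e^h$ with $(1-B^{-1}K^{-k-1})h_0\le h\le h_0$. The stated number of bits suffices. Then $h\ge3h_0/4$ and $|\ln u_s-hg_s|\le3h_0/K\le4h/K$. □

The complete algorithm is as follows.

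**Step 0.** Put $K=2^{14}p^2d$. Let $V$ be the largest of 2 and the numerators and denominators of the $v_s$. Let $E_0$ be the complete bipartite graph. Set $w^0=b$, $u_s^0=v_s$, $H_1=1/2$, $B_1=2\lceil\log_2V\rceil$, and $r=1$.

**Step 1.** Apply Lemma 3 to $u^{r-1}$, $H_r$, $B_r$, obtaining $\rho_r=e^{h_r}$ and $g^r$. Set

$$
u_s^r=u_s^{r-1}\rho_r^{-g_s^r},\qquad a_{ij}^r=\sum_sn_{ijs}g_s^r,\qquad A_r=\max\big\{1,\max_{i,j}|a_{ij}^r|\big\}.
$$

**Step 2.** Solve (P2) with data $(E_{r-1},w^{r-1},a^r,\rho_r)$, using Theorem 2(i) if $r=1$ and Theorem 2(ii) otherwise. Denote the solution by $z^r$, its minima by $\mu_j^r$, its weighted graph by $(E_r,w^r)$, and the margin in (4) by $\eta_r$.

**Step 3.** If $\rho_r-1\ge V^{-2pd}$, set $H_{r+1}=4(\rho_r-1)/K$ and $B_{r+1}=1$, increase $r$ by one, and return to Step 1.

**Step 4.** Choose a spanning tree of $E_r$. Determine $\beta$ and $q$ from $\beta_1=1$ and the equations $\beta_ic_{ij}=q_j$ on the tree. Return the point $x$ given by Lemma 1.

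### 3.3. Correctness of the Algorithm

We call one pass through Steps 1–3 a *stage*.

**Lemma 4.** *Every stage is well defined, and consecutive stages satisfy*

$$
h_{r+1}\le A_{r+1}h_{r+1}\le\frac{h_r}{2^{10}p^2}. \tag{7}
$$

*Step 4 is reached after $T=O(pd\log V)$ stages.*

*Proof.* The first stage meets the hypotheses of Lemma 3 and Theorem 2(i). Suppose that stage $r$ has been completed. Since $h_r\le\rho_r-1\le2h_r$, we have

$$
|\ln u_s^r|\le 4h_r/K\le H_{r+1}\le8h_r/K.
$$

So Lemma 3 applies again. It gives

$$
h_{r+1}|g_s^{r+1}|\le|\ln u_s^r|+4h_{r+1}/K\le2H_{r+1}.
$$

Therefore $A_{r+1}h_{r+1}\le2dH_{r+1}\le16dh_r/K$, which is (7). By (4),

$$
8pA_{r+1}h_{r+1}\le\frac{h_r}{128p}\le\eta_r.
$$

As $(E_r,w^r)$ is $\eta_r$-balanced, Theorem 2(ii) applies in stage $r+1$. Finally, (7) gives $h_r\le2^{-r}$, which bounds the number of stages. □

Each stage permanently deletes some pairs $(i,j)$. The next lemma shows that the later stages cannot make a deleted pair tight again. Define

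$$
y_i=\sum_{r=1}^Th_rz_i^r,\qquad \pi_j=\sum_{r=1}^Th_r\mu_j^r,\qquad \sigma_{ij}=\sum_{r=1}^Th_r\big(z_i^r+a_{ij}^r-\mu_j^r\big).
$$

**Lemma 5.** *We have $\sigma_{ij}=0$ for $(i,j)\in E_T$, and $\sigma_{ij}\ge h_T/2$ for all other pairs.*

*Proof.* The graphs $E_r$ are nested, so every term of $\sigma_{ij}$ vanishes for a pair in $E_T$.

Let $(i,j)\in E_{r-1}\setminus E_r$. The terms before stage $r$ vanish, and the term of stage $r$ is at least $h_r$ by integrality. For a later stage $l$, Theorem 2 gives $\|z^l\|_\infty\le2p A_l$, so its term has absolute value at most $(4p+2)A_lh_l\le5pA_lh_l$. By (7), the absolute values of all later terms sum to at most

$$
\frac{5}{2^{10}p}\sum_{l\ge r}h_l\le\frac{h_r}2.
$$

Hence $\sigma_{ij}\ge h_r/2\ge h_T/2$. □

**Theorem 3.** *Under (6), the algorithm returns an exact positive KKT point of (AMP).*

*Proof.* The graph $E_T$ is connected. Otherwise, the factors of a component avoiding factor 1 would form a nonempty set $S\subseteq I$ with $w^-(S)=w^+(S)$, contrary to $\eta_T$-balance. Thus the spanning tree in Step 4 exists.

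By (6) and Step 1,

$$
\Big|\ln c_{ij}-\sum_{r=1}^Th_ra_{ij}^r\Big|=\Big|\sum_sn_{ijs}\ln u_s^T\Big|\le\delta:=\frac{4dh_T}{K}=\frac{h_T}{2^{12}p^2}.
$$

Every path in the tree has at most $2p$ edges, and $\sigma_{ij}=0$ on these edges. Starting from $\ln\beta_1=y_1=0$, we obtain

$$
|\ln\beta_i-y_i|\le2p\delta,\qquad |\ln q_j-\pi_j|\le2p\delta. \tag{8}
$$

It follows that, for every pair $(i,j)$,

$$
\Big|\ln\frac{\beta_ic_{ij}}{q_j}-\sigma_{ij}\Big|\le5p\delta<\frac{h_T}2. \tag{9}
$$

For a pair outside $E_T$, Lemma 5 and (9) give $\beta_ic_{ij}>q_j$.

For a pair in $E_T$ outside the tree, $\beta_ic_{ij}/q_j$ is the alternating product of the coefficients on its fundamental cycle. This cycle has at most $2p$ edges. By (6), the product is a ratio of two positive integers that are at most $V^{2pd}$. If it differed from 1, its logarithm would have absolute value at least $V^{-2pd}$. But (9) and the stopping rule bound this absolute value by $h_T\le\rho_T-1<V^{-2pd}$. Hence $\beta_ic_{ij}=q_j$.

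We conclude that $q=q(\beta)$ and $E(\beta)=E_T$. The weights after the last stage are $b_je^{\pi_j}$, whereas the true weights are $b_jq_j$. By (8), passing to the true weights multiplies each ratio $w^\pm(S)/W$ by a number in $[e^{-4p\delta},e^{4p\delta}]$. Since $4p\delta=h_T/(2^{10}p)\le\eta_T$, the pair $(E(\beta),w(\beta))$ is $0$-balanced. Lemma 1 completes the proof. □

### 3.4. Complexity of the Algorithm

Let $L$ be the binary length of the input, including the representation (6).

**Theorem 4.** *For coefficients of the form (6), and arbitrary positive rational exponents and supplies, an exact rational positive KKT point of (AMP) is computed deterministically in*

$$
(pd)^{O(k)}L^{O(1)}
$$

*bit operations. In particular, if the coefficients take at most $k$ distinct values, the time is $p^{O(k)}L^{O(1)}$. All implied constants are absolute.*

*Proof.* Correctness is Theorem 3. In this proof, call a quantity *small* if it is at most $(pd)^{O(k)}L^{O(1)}$. Since $p\ge2$, the number $K^k$ is small. So is $T$, by Lemma 4.

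Lemma 3 gives $A_1\le dB_1K^k$, $1/h_1\le4K^k$, and $A_r\le dK^k$ for $r\ge2$. By Theorem 2, every stage makes a small number of moves. It therefore uses a small number of minimum cuts and at most one linear program.

It remains to bound the length of the numbers. We have $h_{r+1}\ge H_{r+1}/(2K^k)\ge h_r/K^{k+1}$. Thus $\rho_r$, and the corresponding $\kappa$, have $O(rk\log K+\log L)$ bits. Each residual $u_s^r$, and each item weight occurring in stage $r$, is an input number multiplied by powers of $\rho_1,\dots,\rho_r$. The power of $\rho_l$ has absolute value at most $\max\{B_lK^k,3pA_l\}$. All these numbers therefore have small length.

The same then holds for the data of every cut problem, every linear program, and Step 4. Each of these computations takes time polynomial in the length of its data. □

Positive KKT points are unchanged when a row of $(c_{ij})$ is scaled, and a column scaling can be absorbed in $b_j$. Theorem 4 therefore also covers matrices that have the stated form after given row and column scalings.

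## 4. Consequences and an Example

In market terms, the prices are $q_j/W$. Agent $i$ earns exactly $\gamma_i$, and she performs only chores that minimize her disutility per unit of payment. Theorem 4 thus gives the following result.

**Corollary 1.** *For every fixed $k$, an exact competitive equilibrium of a linear Fisher market with divisible chores and at most $k$ distinct positive finite disutility values is computable in polynomial time, for arbitrary positive rational earning requirements. If the disutilities are integers between 1 and $D$, where $D\ge2$, the time is $(p\lceil\log_2D\rceil)^{O(D/\log D)}L^{O(1)}$.*

*Proof.* The first claim is Theorem 4 with $d=1$. For the second, take the $O(D/\log D)$ primes up to $D$ as the $v_s$, and $d=\lceil\log_2D\rceil$. □

For unrestricted coefficients, the first stage alone gives an approximation scheme whose iteration bound does not involve the exponents.

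**Corollary 2.** *For any instance of (AMP) and rational $\varepsilon\in(0,1]$, one can compute an exact positive KKT point for coefficients $\hat c$ with $c_{ij}\le\hat c_{ij}\le(1+\varepsilon)c_{ij}$. The time is polynomial in $1/\varepsilon$ and the input length.*

*Proof.* Round every coefficient up to an integer power of $\rho=1+\varepsilon$. Then $A=O(L/\varepsilon)$ and $1/h\le2/\varepsilon$. Apply Theorem 2(i) and Lemma 1. □

**Example.** Let $p=m=2$, $b=(1,1)$, $\gamma=(1/2,1/2)$, and

$$
c=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
$$

Run the balancing procedure with $\rho=2$ and $a_{ij}=\log_2c_{ij}$, so that $\kappa=129/128$.

At $z=(0,0)$, we have $Q=2$ and $w_z^-(\{2\})=w_z^+(\{2\})=1$. This is already an equilibrium, but it has no margin, so B2 moves to $z=(0,1)$. There $Q=3$, $w_z^-(\{2\})=0$, and $w_z^+(\{2\})=2>3\kappa^2/2$. The next phase returns this point.

Lemma 1 gives $x_{11}=1$, $x_{12}=1/4$, $x_{21}=0$, $x_{22}=3/4$, and $t=(3/2,3/4)$. Condition (1) holds, with both ratios equal to $2/3$ on the shared item.

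## 5. Conclusion

For assignment-type multiplicative programs with positive data and $k$ distinct coefficient values, an exact positive KKT point can be computed in time $p^{O(k)}L^{O(1)}$. Competitive equilibrium for divisible linear chores, which is CLS-complete in general, is therefore polynomially solvable on every fixed finite scale of positive disutilities, with any numbers of agents and chores and any positive earning requirements.

The result concerns KKT points of (AMP). It does not provide global minimizers for the general problem of [1]. The constants were chosen for the proofs, and no numerical experiments were performed. We do not know whether the time can be reduced to $f(k)L^{O(1)}$ for some function $f$.
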